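# The Exact Condition for ℓ∞-Consistency in the BTL Model under General Comparison Graphs and Unrestricted Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Known ℓ∞-guarantees for the Bradley–Terry–Luce (BTL) model on general comparison graphs are sufficient conditions, and they typically degrade exponentially with the largest gap between scores. We give a necessary and sufficient condition that covers every connected graph and every score vector. Let Γ be the expected ℓ∞-norm of a centered Gaussian vector whose covariance is the pseudo-inverse of the Fisher information. We study an explicit estimator, free of tuning parameters, that counts the tournament outcomes with prescribed win totals. Under the ℓ∞-loss truncated at one, its risk is at most $(1+C\Gamma^{1/3})\Gamma$ with $C$ universal. A local minimax lower bound matches this risk up to a universal factor in all cases, and up to a factor $1+o(1)$ when $\Gamma\to0$. Hence locally uniform ℓ∞-consistency is possible if and only if $\Gamma\to0$. Under that condition alone, every estimated score difference is asymptotically normal with the Cramér–Rao variance. The estimator can be approximated in randomized polynomial time. The proof uses real stable polynomials to show that conditioning on a win total acts on the Fisher information almost like a star–mesh transformation of an electrical network.

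## 1 Introduction

Ranking items from pairwise comparisons requires score estimates that are accurate for all items at once. The standard framework is the BTL model (Bradley and Terry, 1952). Each of $n$ items has a score $\theta_i^*$, with $\sum_i\theta_i^*=0$. Games are independent, and
$$\mathbb P(i\text{ beats }j)=\psi(\theta_i^*-\theta_j^*),\qquad \psi(x)=1/(1+e^{-x}).$$

**General pairwise comparison graphs**

The schedule is a connected multigraph $\mathcal G=([n],E)$ with one edge for each game. A pair may meet any number of times, including only once. For a game $e=(i,j)$ put $b_e=\mathbf e_i-\mathbf e_j$ and $w_e=\psi'(\theta_i^*-\theta_j^*)$. The Fisher information is the weighted Laplacian $\mathcal I=\sum_e w_eb_eb_e^\top$. Define
$$R(a,b)=(\mathbf e_a-\mathbf e_b)^\top\mathcal I^\dagger(\mathbf e_a-\mathbf e_b),\qquad \Gamma=\Gamma(\mathcal G,\theta^*)=\mathbb E\|g\|_\infty,\quad g\sim N(0,\mathcal I^\dagger).$$
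Thus $R$ is the effective resistance, and $g$ is the Gaussian free field, of the network with conductances $w_e$.

**Core questions of interest**

Li, Shrotriya and Rinaldo (2022) bounded the ℓ∞-error of the regularized maximum likelihood estimator (MLE) on a connected graph. Their bound is exponential in the largest gap $\kappa_E$ along an edge, rather than in the overall range $\kappa$. They observed that this is still loose, since one additional lopsided edge can ruin the bound, and they asked for finer structural parameters. We ask for the exact one.

> **Core questions:** *For which pairs $(\mathcal G,\theta^*)$ can all scores be estimated consistently? What is the smallest possible ℓ∞-error? Can one estimator attain it without knowing anything about $\theta^*$?*

**Relevant and related literature**

Uniform consistency of the MLE goes back to Simons and Yao (1999) for complete graphs and to Yan, Yang and Xu (2012) for dense graphs. For Erdős–Rényi graphs with bounded $\kappa$, optimal rates and limit laws are due to Chen et al. (2019), Chen, Gao and Zhang (2022), and Gao, Shen and Zhang (2023).

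On general graphs, Hendrickx, Olshevsky and Saligrama (2020) identified the role of resistances when each pair meets many times. Bong and Rinaldo (2022) gave sufficient conditions in terms of $\mathcal I$ for existence and ℓ₂-consistency of the MLE. The closest entrywise results are those of Chen (2023), Han, Luo and Xu (2026), and Yang and Ma (2026). We compare with them in Section 2.1.

**Contributions**

- **Upper bounds.** One explicit estimator has truncated ℓ∞-risk at most $(1+C\Gamma^{1/3})\Gamma$ on every instance. When $\Gamma$ is small, its error agrees with the efficient linear term to first order.
- **Lower bounds.** A matching local minimax bound shows that $\Gamma\to0$ is the exact condition for locally uniform consistency, and that the leading constant 1 is optimal.
- **Implications for tournament design.** The quantity $\Gamma$ never increases when games are added, and it is subadditive over sub-tournaments up to a factor 2. This removes the looseness observed by Li et al.

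**Organization of the paper**

Sections 2 and 3 state the upper and lower bounds. Section 4 concerns tournament design, and Section 5 gives two examples. The remaining proofs are in the Appendix.

**Notation**

The letters $c,C$ denote positive universal constants that may change between occurrences. The constants in $O(\cdot)$ are also universal. We write $N_{\rm comp}=|E|$, and $L$ for the number of games per compared pair when that number is constant. The loss is
$$\ell(\tilde\theta,\theta)=\min\{1,\|\tilde\theta-\theta\|_\infty\}.$$

## 2 Upper bounds

Let $D_i$ be the number of games won by item $i$. Let $\mathcal N(d)$ be the number of ways to choose the winners of all games so that the vector of win totals is $d$. Then
$$\mathbb P(D=d)\propto\mathcal N(d)\,e^{\theta^*\cdot d}.\tag{1}$$
Fix any item $o$. The **counting estimator** is
$$\hat\theta_a=\log\mathcal N(D+\mathbf e_o-\mathbf e_a)-\frac1n\sum_{b=1}^n\log\mathcal N(D+\mathbf e_o-\mathbf e_b),$$
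with $\hat\theta=0$ if one of these counts vanishes. Ratios of this kind are the classical unbiased estimators for power series distributions (Roy and Mitra, 1957). Write $\Lambda=\mathcal I^\dagger(D-\mathbb ED)$ for the efficient linear term.

**Theorem 1.** *Let $\mathcal G$ be connected, and let $\theta^*$ and $o$ be arbitrary. Then*
$$\mathbb E\,\ell(\hat\theta,\theta^*)\le(1+C\Gamma^{1/3})\,\Gamma.\tag{2}$$
*If $1\le t\le c/\Gamma^2$, then with probability at least $1-Ce^{-t}$,*
$$\|\hat\theta-\theta^*\|_\infty\le C\Gamma\sqrt t,\qquad \|\hat\theta-\theta^*-\Lambda\|_\infty\le C(\Gamma\sqrt t)^{4/3}.\tag{3}$$
*For the same $t$ and each fixed pair $a\ne b$, with probability at least $1-Ce^{-t}$,*
$$|(\mathbf e_a-\mathbf e_b)^\top(\hat\theta-\theta^*-\Lambda)|\le Ct^{2/3}\,\Gamma^{1/3}\sqrt{R(a,b)}.\tag{4}$$

Here is the idea of the proof. Conditioning on all win totals except $D_a$ and $D_b$ removes every parameter except $\theta_a^*-\theta_b^*$, as in conditional likelihood (Andersen, 1970). The main task is to show that almost no information is lost, meaning that the conditional variance of $D_a$ is close to $1/R(a,b)$.

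We reveal the win totals one at a time. Each step changes the conditional covariance by a star–mesh transformation and a small perturbation. A quartic modification of the electrical energy absorbs the fluctuations of these perturbations. A random order built from a chaining of $g$ controls their mean. Random-order elimination is inspired by Kyng and Sachdeva (2016).

**Interpretation of key terms**

- Each game enters $\Gamma$ through its own weight $w_e$. No degree ratio, spectral gap, $\kappa$, $\kappa_E$ or $\log n$ appears in the theorem.
- By Ding, Lee and Peres (2012), $\Gamma^2\sum_ew_e$ has the order of the cover time of the random walk with conductances $w_e$.
- Since $|(\log\psi')'|\le1$, a change of $\theta^*$ by $\rho$ in ℓ∞ changes each $w_e$ by a factor at most $e^{2\rho}$. Hence
$$e^{-\rho}\le\Gamma(\mathcal G,\theta)/\Gamma(\mathcal G,\theta^*)\le e^{\rho}\quad\text{if }\|\theta-\theta^*\|_\infty\le\rho,\tag{5}$$
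and the same holds for $\sqrt{R(a,b)}$. Both quantities can therefore be estimated by plugging in $\hat\theta$ when $\Gamma$ is small.

**Remark (computation).** Join each game to $d_i$ copies of each of its two players $i$. The resulting bipartite graph has $\mathcal N(d)\prod_id_i!$ perfect matchings (compare Mihail and Winkler, 1996). The algorithm of Jerrum, Sinclair and Vigoda (2004) therefore computes $\hat\theta$ to accuracy $1/N_{\rm comp}$, with high probability, in time polynomial in $N_{\rm comp}$. This accuracy suffices because $R(a,b)\ge4/N_{\rm comp}$.

### 2.1 Comparison to other work

Let $\lambda$ be the algebraic connectivity of $\sum_eb_eb_e^\top$, and let $R_{\max}=\max_{a,b}R(a,b)$. The Gaussian maximal inequality and $w_e\ge e^{-\kappa_E}/4$ give
$$\Gamma\le\sqrt{2\log(2n)\,\min\{R_{\max},\,4e^{\kappa_E}/\lambda\}}.\tag{6}$$

| Reference | Order of the ℓ∞-bound | Main requirement |
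|---|---|---|
| Li et al. (2022), first term | $e^{2\kappa_E}\frac{n_{\max}}{n_{\min}}\sqrt{nL}/\lambda$ | the bound is small |
| Chen (2023) | $\sqrt{e^{\kappa_E}R_{\max}\log n}$ plus a remainder | a compatibility condition |
| Han, Luo and Xu (2026) | $\sqrt{R_{\max}\log n}+\log^2n/\lambda$ | $\kappa=O(1)$, $\lambda\gg\log^2n$ |
| Yang and Ma (2026) | $e^{\kappa}\log^{3/2}n/\sqrt\lambda$ | $\lambda\ge Ce^{2\kappa}\log n$ |
| Theorem 1 | $\Gamma$ | $\Gamma\le c$ |

Here $n_{\max}$ and $n_{\min}$ are the largest and smallest numbers of opponents. The earlier rows concern the MLE or its regularized form, about which Theorem 1 makes no claim. Han, Luo and Xu also prove asymptotic normality for pairs with $\lambda^2R(a,b)\gg\log^4n$. Corollary 3 below needs no such condition.

### 2.2 Special cases of graph topologies

Suppose $\kappa_E=O(1)$. The order of $\Gamma$ is elementary for the following graphs.

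| Graph | Order of $\Gamma$ | Sufficient $N_{\rm comp}$ (Li et al.) | Necessary and sufficient $N_{\rm comp}$ |
|---|---|---|---|
| Star | $\sqrt{\log n/L}$ | $\omega(n\log n)$ | $\omega(n\log n)$ |
| Path | $\sqrt{n/L}$ | $\omega(n^2\log n)$ | $\omega(n^2)$ |
| Barbell | $1/\sqrt L$ | $\omega(n^5\log n)$ | $\omega(n^2)$ |

## 3 Lower bounds

A constant estimator is perfect at one point, so a lower bound must range over a neighborhood. For a centered $\theta^*$, let
$$B(\theta^*)=\{\theta:\ \mathbf 1^\top\theta=0,\ \|\theta-\theta^*\|_\infty\le\min(1,\Gamma^{1/3})\}.$$

**Theorem 2.** *For every connected $\mathcal G$ and every $\theta^*$,*
$$\inf_{\tilde\theta}\sup_{\theta\in B(\theta^*)}\mathbb E_\theta\,\ell(\tilde\theta,\theta)\ \ge\ \max\big\{(1-C\Gamma^{1/3})\Gamma,\ c\min(1,\Gamma)\big\}.$$
*The infimum includes estimators that know $\theta^*$.*

By (2) and (5), this local minimax risk has order $\min(1,\Gamma)$ on every instance, and $\hat\theta$ attains that order.

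**Corollary 3.** *Consider any sequence of connected graphs and centered score vectors.*

1. *Some estimator is ℓ∞-consistent uniformly over $B(\theta^*)$ if and only if $\Gamma\to0$.*
2. *If $\Gamma\to0$, the minimax risk over $B(\theta^*)$ for the loss $\ell$ is $(1+o(1))\Gamma$, and $\hat\theta$ attains it.*
3. *If $\Gamma\to0$, then for every sequence of pairs $a\ne b$,*
$$\frac{(\hat\theta_a-\hat\theta_b)-(\theta_a^*-\theta_b^*)}{\sqrt{\hat R(a,b)}}\ \Rightarrow\ N(0,1),$$
*where $\hat R$ is the resistance computed at $\hat\theta$.*

## 4 Implications for tournament design

By Corollary 3, a schedule should be judged by $\Gamma$. Three properties make it convenient for this purpose.

**Proposition 4.** *Fix $\theta^*$ and a connected $\mathcal G$.*

1. *Adding games never increases $\Gamma$.*
2. *If the games with gap at most $\tau$ form a connected spanning multigraph with algebraic connectivity $\lambda_\tau$, then $\Gamma\le\sqrt{8e^\tau\log(2n)/\lambda_\tau}$.*
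3. *If $\mathcal G$ is the union of connected sub-tournaments $\mathcal G_1,\dots,\mathcal G_m$, then $\Gamma(\mathcal G)\le2\sum_i\Gamma(\mathcal G_i)$, each term being computed on its own items.*

Part 2 allows lopsided games to be ignored in the bound, although the estimator is not told which games they are. Part 3 parallels the subadditivity that Li et al. proved for an estimator glued from sub-tournaments. The counting estimator has such a guarantee without any choice of decomposition.

## 5 Examples

**Example 1 (one lopsided pairing).** Li et al. consider a path with equal consecutive gaps $h$, closed into a cycle by the pair $(1,n)$. The extra pair raises $\kappa_E$ from $h$ to $(n-1)h$, so their general bound contains the factor $e^{2(n-1)h}$.

On the path, $g$ is a centered random walk with step variance at most $4e^h/L$. Proposition 4(1) and (2) therefore bound the risk on the cycle by $Ce^{h/2}\sqrt{n/L}$, for all $n$, $h$ and $L$.

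**Example 2 (the loss must be truncated).** When $\Gamma$ is large, it need not describe the untruncated risk. Take a path and the class $\kappa_E\le1$, on which $\Gamma$ has order $\sqrt{n/L}$. We use moment matching, as in Lepski, Nemirovski and Spokoiny (1999).

Let $M\in\{L+1,L+2\}$ be odd, and let $p_0<\dots<p_M$ divide $[\psi(-1),\psi(1)]$ into intervals of equal length $s$. Define two priors on a gap by placing mass $2^{1-M}\binom Mj$ at $\psi^{-1}(p_j)$, for even $j$ and for odd $j$ respectively. An $M$-th difference annihilates polynomials of degree $L$, so both priors give the same law to $L$ games. Since $(\psi^{-1})^{(M)}\ge(M-1)!$, their means differ by at least $2^{1-M}s^M(M-1)!\ge e^{-CL}$.

Draw all gaps independently from one of the priors. The data law is the same in both cases, while the means of $\theta_n-\theta_1$ differ by at least $(n-1)e^{-CL}$. Thus every estimator has worst-case untruncated risk at least $(n-1)e^{-CL}/4$. For $L\le c\log n$, this exceeds $\Gamma$ by a power of $n$.

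## 6 Discussion

A single functional of the Fisher information decides whether all BTL scores can be estimated consistently. When they can, it gives the optimal error with its constant, and efficient inference for every pair follows.

We have not optimized the exponent $4/3$ or the numerical constants. The available algorithm is polynomial but slow. Expansions of $\mathcal N$, such as those of Isaev, Iyer and McKay (2020), may lead to faster ones. The untruncated risk for large $\Gamma$ remains open on general graphs.

## Appendix

Sections A.1–A.3 establish the bound on conditional variances. Sections A.4–A.6 prove the results of Sections 2–4.

### A.1 Bernoulli sums and stable laws

Let $\xi\sim\mathrm{Bernoulli}(q)$ and $w=q(1-q)$. Under the exponential tilt $e^{\tau\xi}$, its variance lies between $we^{-|\tau|}$ and $we^{|\tau|}$. Integrating twice gives
$$\tfrac12ws^2(1-|s|)\le\log\mathbb Ee^{s(\xi-q)}\le\tfrac12ws^2(1+|s|),\qquad|s|\le1.\tag{7}$$

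A *Bernoulli sum* is a variable $K=k_0+\sum_j\xi_j$, where $k_0$ is an integer and the $\xi_j\sim\mathrm{Bernoulli}(q_j)$ are independent, with $0<q_j<1$. Write $m$ and $\sigma^2$ for its mean and variance. Put $w_j=q_j(1-q_j)$ and $\pi_j(k)=\mathbb P(\xi_j=1\mid K=k)$. By (7),
$$\mathbb P(|K-m|\ge x)\le2e^{-x^2/(4\sigma^2)},\qquad0\le x\le2\sigma^2.\tag{8}$$
Throughout, $C_0$ is a sufficiently large universal constant.

**Lemma 5.** *Let $\sigma^2\ge C_0$, let $k$ be an integer with $|k-m|\le\sigma^2/3$, and put $\chi=\sigma^{-2}+(k-m)^2\sigma^{-4}$. Then*
$$\log\frac{\mathbb P(K=k-1)}{\mathbb P(K=k)}=\frac{k-m}{\sigma^2}+O(\chi),\qquad\pi_j(k)-q_j=w_j\Big[\frac{k-m}{\sigma^2}+O(\chi)\Big],$$
*and $\pi_j(k+1)-\pi_j(k)\le Cw_j/\sigma^2$.*

*Proof.* Let $\tau(x)$ be the tilt under which $K$ has mean $x$. The bounds on tilted variances show that for $|x-m|\le\sigma^2/2$ it exists, with
$$|\tau(x)|\le1,\qquad\tau'(x)\le e/\sigma^2,\qquad\tau(x)=(x-m)/\sigma^2+O((x-m)^2/\sigma^4).$$

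Bernoulli sums are log-concave, and each of their modes is within distance one of the mean (Darroch, 1964). Under the tilt $\log[\mathbb P(K=k-1)/\mathbb P(K=k)]$, both $k-1$ and $k$ are modes. So this tilt lies in $[\tau(k-1),\tau(k)]$, which proves the first claim.

The difference $\operatorname{logit}\pi_j(k)-\operatorname{logit}q_j$ is the same log-ratio for $K-\xi_j$. By the same argument it lies in $[\tau(k-1),\tau(k+1)]$. The other two claims follow, because the first two derivatives of $\tau\mapsto\psi(\operatorname{logit}q_j+\tau)$ are $O(w_j)$ on $[-1,1]$. ∎

Call the law of $D\in\mathbb Z_{\ge0}^U$ *stable* if $f(x)=\mathbb E\prod_ux_u^{D_u}$ is a homogeneous polynomial that does not vanish when all $x_u$ lie in the open upper half-plane $\mathbb H$. The win totals have a stable law, since their $f$ is a product of linear forms with positive coefficients.

By the Gauss–Lucas and Hurwitz theorems, differentiating or setting a variable to a real value preserves non-vanishing, unless the result is identically zero (see Borcea, Brändén and Liggett, 2009). Hence conditioning on one coordinate preserves stability. By homogeneity, so does the reflection $D\mapsto N\mathbf 1-D$ for a large integer $N$.

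We also use the classical form of a real rational function that maps $\mathbb H$ into its closure:
$$As+B-\sum_i\frac{\beta_i}{s-s_i},\qquad A,\beta_i\ge0,\quad B,s_i\in\mathbb R.\tag{9}$$
Powers of vectors are taken entrywise, and $\operatorname{Var}_p(z)=p\cdot z^2-(p\cdot z)^2$.

**Lemma 6.** *Let $D$ have a stable law, and let $v\in U$.*

(a) *$K=D_v$ has the law of a Bernoulli sum. There are probability vectors $\nu_j$ on $U\setminus v$ such that, for $u\ne v$,*
$$\mathbb E[D_u\mid K=k]=\mathrm{const}_u-\sum_j\nu_j(u)\pi_j(k).$$

(b) *If $k$ and $k+1$ are in the support of $K$, then $p_k=\mathbb E[D\mid K=k]-\mathbb E[D\mid K=k+1]$, restricted to $U\setminus v$, is a probability vector. For all $z\in\mathbb R^{U\setminus v}$,*
$$|\operatorname{Var}(z\cdot D\mid K=k)-\operatorname{Var}(z\cdot D\mid K=k+1)|\le\operatorname{Var}_{p_k}(z).$$

*Proof.* (a) The polynomial $P(s)=\mathbb Es^K$ is real-rooted, so it is proportional to $s^{k_0}\prod_j(s+\rho_j)$ with $\rho_j>0$. Take $q_j=1/(1+\rho_j)$.

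Let $P_u(s)=\mathbb E[D_us^K]$. For $s\in\mathbb H$, the ratio $P_u/P$ is the logarithmic derivative at $x_u=1$ of a polynomial with no zeros in $\mathbb H$. So $-P_u/P$ has the form (9). It is also bounded for $s>0$. Sharing residues equally among repeated roots gives
$$P_u/P=\mathrm{const}_u-\sum_j\nu_j(u)\frac{s}{s+\rho_j},\qquad\nu_j(u)\ge0.$$
By homogeneity, $\sum_{u\ne v}P_u/P+sP'/P$ is constant. Thus $\sum_u\nu_j(u)=1$. Finally, $P(s)s/(s+\rho_j)=\mathbb E[\xi_js^K]$, and comparing coefficients proves (a).

(b) Let $f_k$ be the coefficient of $x_v^k$ in $f$, and let $h=f_k/f_{k+1}$. Taking the logarithmic derivative of $\partial_v^kf$ at $x_v=0$ shows that $\operatorname{Im}h\ge0$ on $\mathbb H^{U\setminus v}$. So $s\mapsto h(z+s\mathbf 1)$ has the form (9). Since $h$ is homogeneous of degree one,
$$h(\mathbf 1+xz)=A+Bx-x^2\sum_i\frac{\beta_i}{1-s_ix}.$$
Hence $\nabla^2h(\mathbf 1)\preceq0$, a form of the concavity theorem of Bauschke et al. (2001).

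We have $\nabla\log h(\mathbf 1)=p_k$, and its entries sum to one. Therefore
$$\operatorname{Var}(z\cdot D\mid k)-\operatorname{Var}(z\cdot D\mid k+1)=\frac{d^2}{dx^2}\log h(e^{xz})\Big|_{x=0}\le\operatorname{Var}_{p_k}(z).$$
Reflection exchanges the two conditional variances and preserves $p_k$, which gives the opposite inequality. Taking $z=\mathbf e_u$ now shows that $p_k(u)\in[0,1]$. ∎

By (a), $c_{uv}:=-\operatorname{Cov}(D_u,D_v)=\sum_j\nu_j(u)w_j\ge0$. Since $\sum_uD_u$ is constant, the covariance of a stable law is a Laplacian form:
$$Q(z,y):=\operatorname{Cov}(z\cdot D,y\cdot D)=\sum_{u<u'}c_{uu'}(z_u-z_{u'})(y_u-y_{u'}).$$
The weighted degree of $v$ is $c_v=\operatorname{Var}D_v$.

### A.2 Revealing one win total

Fix a stable law and an item $v$, and let $K=D_v$ have mean $m$ and variance $\sigma^2=c_v$. Let $Q_k$ be the covariance form given $K=k$.

When $c_v>0$, put $p(u)=c_{uv}/c_v$ and $V(z)=\operatorname{Var}_p(z)$. Let $Q^\circ$ be the star–mesh transform of $Q$ at $v$. This is the form on $U\setminus v$ with conductances $c_{uu'}+c_vp(u)p(u')$. It satisfies
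$$Q^\circ(z,z)=\min_{z_v}Q(z,z)\ge c_vV(z),$$
and the minimum is attained at $z_v=p\cdot z$. Put $\Delta_k=Q_k-Q^\circ$.

**Lemma 7.** (a) *For every $k$ in the support and all $z,y\in[0,1]^U$,*
$$|Q_k(z,y)-Q(z,y)|\le C(1+\sigma^2+|k-m|).$$
*Suppose further that $\sigma^2\ge C_0$. Then, for all $z\in\mathbb R^{U\setminus v}$:*

(b) *$|\Delta_k(z,z)|\le C(\sigma+|k-m|)V(z)$ whenever $|k-m|\le\sigma^2/4$.*

(c) *For each fixed $c_1\in(0,1/4]$, $\ \big|\mathbb E[\Delta_K(z,z);\,|K-m|\le c_1\sigma^2]\big|\le C(c_1)V(z)$.*

*Proof.* (a) Let $z$ have bounded entries. By Lemma 6(b), both $Q_k(z,z)$ and $\mathbb E[z\cdot D\mid K=k]$ are $C$-Lipschitz in $k$. Hence
$$0\le Q(z,z)-\mathbb EQ_K(z,z)\le C\sigma^2,\qquad|Q_k(z,z)-\mathbb EQ_K(z,z)|\le C(\sigma+|k-m|).$$
Polarization gives (a).

For (b) and (c), shift $z$ so that $p\cdot z=0$, set $z_v=0$, and write $V=V(z)$. Let $\mathcal T=\{|K-m|>c_1\sigma^2\}$. By (8), $\mathcal T$ has probability at most $Ce^{-c\sigma^2}$, even conditionally on any two of the $\xi_j$. In this proof, constants may depend on $c_1$.

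*The mean.* Put $y_j=\nu_j\cdot z$ and $W=\sum_jy_j(\xi_j-q_j)$. Then
$$\sum_jw_jy_j=0,\qquad\sum_jw_jy_j^2\le\sigma^2V,\qquad\sum_jw_j|y_j|\le\sigma^2\sqrt V.$$
Off $\mathcal T$, Lemma 5 gives $|\mathbb E[W\mid K]|\le C\sqrt V\,(1+(K-m)^2/\sigma^2)$, since the linear terms cancel. Expanding the square and using $\mathbb E|\xi_j-q_j|=2w_j$ gives $\mathbb E[W^2;\mathcal T]\le C\sigma^4e^{-c\sigma^2}V$. By Lemma 6(a) and the law of total variance,
$$0\le Q^\circ(z,z)-\mathbb EQ_K(z,z)=\mathbb E\big(\mathbb E[W\mid K]^2\big)\le CV.\tag{10}$$

*The fluctuation.* Let $k_*=\lfloor m\rfloor$. Summing Lemma 6(b), with $\operatorname{Var}_{p_k}(z)\le p_k\cdot z^2$, gives
$$|Q_k(z,z)-Q_{k_*}(z,z)|\le\Big|\sum_j(\nu_j\cdot z^2)\big(\pi_j(k)-\pi_j(k_*)\big)\Big|.$$
Here $\sum_jw_j\,\nu_j\cdot z^2=\sigma^2V$. Off $\mathcal T$, the right side is at most $C|k-k_*|V$ by Lemma 5. On $\mathcal T$ we use $|\pi_j(k_*)-q_j|\le Cw_j$ and
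$$\mathbb E[|\pi_j(K)-q_j|;\mathcal T]\le\mathbb E[|\xi_j-q_j|;\mathcal T]\le Cw_je^{-c\sigma^2}.$$
Thus
$$\mathbb E\big[|Q_K(z,z)-Q_{k_*}(z,z)|;\mathcal T\big]\le C\sigma^2e^{-c\sigma^2}V.\tag{11}$$

Together with (10), these bounds give $|\Delta_{k_*}(z,z)|\le C\sigma V$. Taking $c_1=1/4$ proves (b). They also give $\mathbb E[|\Delta_K(z,z)|;\mathcal T]\le CV$, and subtracting this part from (10) proves (c). ∎

We now introduce the quartic energy. Fix two items $a,b\in U$ and $\alpha\in(0,1]$. Define
$$\mathcal E_Q(z)=\sum_{u<u'}c_{uu'}\big[(z_u-z_{u'})^2+\alpha(z_u-z_{u'})^4\big],\qquad\Psi(Q)=\min_{z_a=1,\,z_b=0}\mathcal E_Q(z).$$
Minimizers can be taken in $[0,1]^U$, and we always do so. Let $\mathcal C(Q)$ be the effective conductance between $a$ and $b$, which is the same minimum with $\alpha=0$. Then
$$\mathcal C(Q)\le\Psi(Q)\le(1+\alpha)\mathcal C(Q),\qquad\mathcal C(Q)\le c_a.$$

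**Lemma 8.** *Let $v\notin\{a,b\}$, let $z$ be a minimizer for $\Psi(Q)$, and put $S_v=\sum_uc_{uv}(z_u-z_v)^2$. For $0<\mu\le c\alpha$,*
$$\mathbb E\,e^{-\mu(\Psi(Q_K)-\Psi(Q))}\le1+C\mu S_v/c_v+Ce^{-cc_v},$$
*with $0/0=0$. In particular, the left side is at most $C$.*

*Proof.* The identity $(x-y)^4=4(x-y)(x^3-y^3)-3(x^2-y^2)^2$ gives
$$\mathcal E_Q(z)=Q(z,z)+\alpha\big[4Q(z,z^3)-3Q(z^2,z^2)\big].\tag{12}$$
So Lemma 7(a) implies $\Psi(Q_k)\ge\Psi(Q)-C(1+\sigma^2+|k-m|)$. With (7), this proves the lemma when $\sigma^2$ is bounded by a constant.

Now let $\sigma^2$ be large, and let $\mathcal B=\{|K-m|\le c_1\sigma^2\}$ for a small universal $c_1$ chosen below. The preceding bound, (7), (8) and Cauchy–Schwarz show that $\mathcal B^c$ contributes at most $Ce^{-c\sigma^2}$. It remains to treat $\mathcal B$.

*The star–mesh step gains energy.* Let $z^\circ$ be a minimizer for $\Psi(Q^\circ)$, extended by $z_v^\circ=p\cdot z^\circ$, and put $V=V(z^\circ)$. For independent, identically distributed $X,X'$,
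$$\tfrac12\mathbb E(X-X')^4=\mathbb E(X-\mathbb EX)^4+3(\operatorname{Var}X)^2.$$
Hence $\mathcal E_{Q^\circ}(z^\circ)=\mathcal E_Q(z^\circ)+3\alpha\sigma^2V^2$. Minimality of $z$ and convexity of the quartic part give $\mathcal E_Q(z^\circ)\ge\Psi(Q)+Q(z^\circ-z,z^\circ-z)$. Therefore
$$G:=\Psi(Q^\circ)-\Psi(Q)\ge3\alpha\sigma^2V^2+\sigma^2V(z^\circ-z),\qquad V\le\frac{2S_v+2G}{\sigma^2}.\tag{13}$$

*The perturbation.* Fix a value $k$ allowed by $\mathcal B$. Put $\omega_k=\sigma+|k-m|$ and $H_k=\mathcal E_{Q_k}-\mathcal E_{Q^\circ}$. If a symmetric bilinear form satisfies $|B(y,y)|\le\omega V(y)$ for all $y$, then $|B(y,y')|\le\omega\sqrt{V(y)V(y')}$. So (12) and Lemma 7 give
$$|H_k(z^\circ)|\le C\omega_kV,\qquad|\mathbb E[H_K(z^\circ);\mathcal B]|\le CV.$$

Let $z'$ be a minimizer for $\Psi(Q_k)$, and put $y=z'-z^\circ$. The function $H_k$ is invariant under adding constants, so we may evaluate it at $z'-(p\cdot y)\mathbf 1$, whose entries lie in $[-1,2]$. The first three powers of this vector differ from those of $z^\circ$ by at most $C\sqrt{V(y)}$ in $L^2(p)$. Thus
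$$|H_k(z')-H_k(z^\circ)|\le C\omega_k\big(\sqrt{V\,V(y)}+V(y)\big).$$
This constant does not depend on $c_1$. Choose $c_1$ so that $C\omega_k\le\sigma^2/2$ for large $\sigma$.

We also have $\mathcal E_{Q^\circ}(z')\ge\Psi(Q^\circ)+\sigma^2V(y)$. Minimizing over $V(y)$ gives
$$\Psi(Q^\circ)-\Psi(Q_k)\le W_k:=-H_k(z^\circ)+C\omega_k^2V/\sigma^2.$$
Here $|W_k|\le C\omega_kV$ and $\mathbb E[W_K;\mathcal B]\le CV$.

*The gain absorbs the fluctuation.* Put $x=C\mu\sigma V$, so that $\mu|W_k|\le x(1+|k-m|/\sigma)$. For small $\mu$ we have $x+1\le\sigma$. Using $e^u\le1+u+u^2e^{|u|}$ and (7),
$$\mathbb E[e^{\mu W_K};\mathcal B]\le1+C\mu V+Cx^2e^{2x^2}\le\exp\big(C\mu V+C\mu^2\sigma^2V^2\big).$$
By (13), the exponent is at most $\mu G+C\mu S_v/\sigma^2$ when $\mu\le c\alpha$ and $\sigma$ is large. Multiply by $e^{-\mu G}$ and use $S_v\le\sigma^2$. ∎

### A.3 Revealing all but two win totals

We apply Talagrand's majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1) to $g$. It gives nested partitions $\mathcal A_0=\{[n]\},\mathcal A_1,\dots$ with $|\mathcal A_k|\le2^{2^k}$ and
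$$\max_a\sum_{k\ge0}2^{(k+1)/2}\operatorname{diam}A_k(a)\le\gamma:=C_*\Gamma.\tag{14}$$
Here $A_k(a)$ is the cell containing $a$, diameters refer to the metric $\sqrt R$, and $C_*$ is universal. We may require a prescribed item to form a cell of $\mathcal A_1$. To do so, delay the sequence by one step and split off that item. This changes only $C_*$.

Choose any root $\varrho$ as the representative of $[n]$. Choose a representative in every cell, with a cell inheriting its parent cell's representative whenever it contains it. For $v\ne\varrho$, let $k(v)$ be the first level at which $v$ is a representative. Its *parent* $v^-$ is the representative of $A_{k(v)-1}(v)$. This defines a tree. Let $P(a)$ consist of $a$ and its ancestors, so that $|P(a)|\le k(a)+1$.

Fix $t\ge1$ and assume that $\delta:=\gamma\sqrt t$ is at most a small universal constant. Put
$$r_v=R(v,v^-),\qquad\varepsilon_v=2^{k(v)/2}\sqrt{r_v}/\gamma.$$
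Then
$$\sum_{v\in P(a)\setminus\varrho}\varepsilon_v\le1,\qquad t2^{k(v)}=\frac{\delta^2\varepsilon_v^2}{r_v},\qquad\sum_{v\ne\varrho}e^{-t2^{k(v)}}\le Ce^{-t}.\tag{15}$$

Call an event attached to $v$ *rare* if its probability is at most $Ce^{-t2^{k(v)}}$. A union of rare events over all $v$ has probability at most $Ce^{-t}$. Since $\delta$ is small, an event of probability at most $Ce^{-c\varepsilon_v^2/r_v}$ is rare.

Let $m_a$ and $\sigma_a^2$ be the mean and variance of $D_a$ given all win totals other than $D_a$ and $D_{a^-}$.

**Proposition 9.** *With probability at least $1-Ce^{-t}$, we have $r_a\sigma_a^2\ge1-C\delta$ for all $a\ne\varrho$.*

*Proof.* **Step 1: a random order.** Put $T=\delta^2$, $s_\varrho=T$ and $s_v=s_{v^-}-\delta^2\varepsilon_v^2$. By (15), $s_v\ge0$.

Give each $v\ne\varrho$ a clock that starts at time $s_v$ and rings after an exponential time of rate $1/r_v$. The clocks are independent of each other and of the data. Say that $v$ is *running* if its clock has started and has not rung.

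Let $\zeta$ be the first time $s_{v^-}$ at which the corresponding $v$ is still running, with $\zeta=\infty$ if there is none. Before $\zeta$, an item and its parent are never both running. By (15), $\mathbb P(\zeta<\infty)\le Ce^{-t}$.

For each item $a$, *process $a$* observes all clocks and reveals $D_v$ when $v$ rings, except that it never reveals items of $P(a)$. The conditional law of its unrevealed totals is stable. Let $Q_s^a$ be their covariance form at time $s$, with degrees $c_v^a(s)$.

Call process $a$ *healthy* at time $s$ if
$$c_v^a(s)\ge\frac{\beta_a}{r_v}\ \text{ for every running }v\notin P(a),\qquad\beta_a=\frac12\exp\Big(-\sum_{u\in P(a)\setminus\varrho}\varepsilon_u\Big)\ge\frac1{2e}.$$
Let $\tau_a$ be the first time before $\min(\zeta,T)$ at which it is not healthy, with $\tau_a=\infty$ if there is none. All processes are right-continuous and change finitely often.

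**Step 2: a supermartingale.** Fix process $a$, two items $x,y$, a number $\alpha\in(0,1]$, and $\mu=c\alpha$ as in Lemma 8. Let $\Psi_s$ be $\Psi(Q_s^a)$ for the pair $x,y$. If one of $x,y$ is revealed, freeze $\Psi_s$ just before that happens.

While the process is healthy, the sum over running $v\notin P(a)\cup\{x,y\}$ satisfies
$$\sum_v\frac1{r_v}\Big(\frac{C\mu S_v}{c_v}+Ce^{-cc_v}\Big)\le C_1(\mu\Psi_s+1).$$
Here we used $\sum_vS_v\le2\Psi_s$, and $1/r_v\ge2^{k(v)}/\gamma^2$ for the second term. The same bound holds with $\mu$ replaced by $\mu_s=\mu e^{C_1(s-T)}$.

Since $\mu_s'=C_1\mu_s$, Lemma 8 shows that $\exp(-\mu_s\Psi_s-C_1s)$ is a supermartingale up to $\min(\tau_a,\zeta,T)$. Also $Q_0^a=\mathcal I$, so $\Psi_0\ge1/R(x,y)$. Hence every stopping time $\tau\le\min(\tau_a,\zeta,T)$ satisfies
$$\mathbb Ee^{-\mu\Psi_\tau}\le C\exp\big(-\mu e^{-C_1T}/R(x,y)\big).\tag{16}$$

Take $\alpha=1/10$. By Markov's inequality, the conductance between $x$ and $y$ falls below $1/(2R(x,y))$ by time $\min(\tau_a,\zeta,T)$, while both are unrevealed, with probability at most
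$$Ce^{-c/R(x,y)}.\tag{17}$$

**Step 3: all processes stay healthy.** Suppose process $\varrho$ first fails at a running item $v$. Then $v$ and $v^-$ are both unrevealed, and their conductance is at most $c_v^\varrho<1/(2r_v)$. By (17), this event is rare for each $v$. Thus $\mathbb P(\tau_\varrho<\infty)\le Ce^{-t}$.

Next let $b=a^-$. We claim that $\{\tau_a<\infty,\ \tau_b=\infty\}$ is rare. By (17), we may assume that at time $\tau_a$ the conductance between $a$ and $b$ in process $a$ is at least $1/(2r_a)$. In particular, $\sigma^2:=c_a^a(\tau_a)\ge1/(2r_a)$. Let $v$ witness the failure of health, so $c_v^a<\beta_a/r_v$.

If the clock of $a$ has not rung, processes $a$ and $b$ coincide at this time. Then process $b$ is unhealthy too.

Otherwise, process $b$ differs only in also knowing $D_a$. Given the history of process $a$, (8) shows that $D_a$ is within $c\varepsilon_a\sigma^2$ of its conditional mean, except with probability $2e^{-c'\varepsilon_a^2/r_a}$. Apply Lemma 7(b) to the revelation of $D_a$, with $z=\mathbf e_v$. We have $V(\mathbf e_v)\le c_v^a/\sigma^2$ and $1/\sigma\le\gamma\varepsilon_a$, so
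$$c_v^b\le c_v^a\big(1+C/\sigma+Cc\varepsilon_a\big)\le c_v^ae^{\varepsilon_a}<\beta_b/r_v,$$
provided $c$ and $\gamma$ are small. Again process $b$ is unhealthy, which proves the claim.

Summing over the tree, with probability at least $1-Ce^{-t}$ we have $\zeta=\infty$ and $\tau_a=\infty$ for all $a$.

**Step 4: conclusion.** Apply (16) to process $a$ and the pair $a,a^-$, with $\alpha=C_2\delta$ for a large constant $C_2$. On $\{\zeta=\tau_a=\infty\}$, only $P(a)$ is unrevealed at time $T$.

Reveal the items of $P(a)\setminus\{a,a^-\}$ one at a time. By Lemma 8, each costs a factor at most $C$ in (16). When only $a$ and $a^-$ remain, $\Psi=(1+\alpha)\sigma_a^2$. Since $e^{-C_1T}\ge1-\alpha$, Markov's inequality gives
$$\mathbb P\big(r_a\sigma_a^2\le1-3\alpha,\ \zeta=\tau_a=\infty\big)\le C^{k(a)}e^{-c\alpha^2/r_a}.$$
By (15), this event is rare when $C_2$ is large. ∎

### A.4 Proof of Theorem 1

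We first prove (3) and (4), and then (2).

**Step 1: one edge of the tree.** Fix $a\ne\varrho$, let $b=a^-$, and drop the subscript $a$ from $r,\varepsilon,m,\sigma$. Let $Y_e$ indicate that the first player wins game $e$. Then
$$\Lambda_a-\Lambda_b=\sum_e\phi_e(Y_e-\mathbb EY_e),\qquad\phi_e=b_e^\top\mathcal I^\dagger(\mathbf e_a-\mathbf e_b).$$
We have $\sum_ew_e\phi_e^2=r$, and $|\phi_e|\le r$ by the maximum principle.

Write $\Lambda_a-\Lambda_b=Z+r(D_a-m)$, where $Z$ is its conditional mean given the totals other than $D_a,D_b$. Conditionally, $D_a$ is a Bernoulli sum. Apply the upper bound in (7) unconditionally and the lower bound conditionally. For $0<s\le1$,
$$\mathbb E\exp\Big(\pm\frac{sZ}{r}+\frac{\sigma^2s^2(1-s)}2\Big)\le\exp\Big(\frac{s^2(1+s)}{2r}\Big).\tag{18}$$

Averaging the two signs removes $Z$. With $s=\delta^{2/3}$, Markov's inequality then gives $\mathbb P(r\sigma^2\ge1+6s)\le e^{-s^3/r}$, so this event is rare.

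With $s=\delta^{2/3}\varepsilon$, (18) gives
$$\mathbb P\big(|Z|\ge u,\ r\sigma^2\ge1-C\delta\big)\le2\exp\Big(-\frac{su}r+\frac{s^2(C\delta+2s)}{2r}\Big).$$
This event is rare for $u=C'\delta^{4/3}\varepsilon$ with $C'$ large.

Finally, by (8), the event that $\tfrac12\le r\sigma^2\le2$ and $r|D_a-m|>C\delta\varepsilon$ is rare. Combining these bounds with Proposition 9, with probability at least $1-Ce^{-t}$ every edge of the tree satisfies
$$|r\sigma^2-1|\le C\delta^{2/3},\qquad|Z|\le C\delta^{4/3}\varepsilon,\qquad r|D_a-m|\le C\delta\varepsilon.\tag{19}$$

**Step 2: the estimator.** Let $\mathsf p(d)=\mathbb P(D=d)$ and $X_a=\log\mathsf p(D+\mathbf e_o-\mathbf e_a)$. If all $X_a$ are finite, (1) shows that $\hat\theta-\theta^*$ equals $X$ up to an additive constant.

Assume (19), and assume that $X_b$ is finite for $b=a^-$. Then $X_a-X_b$ is a log-ratio $\log[\mathbb P(K=k-1)/\mathbb P(K=k)]$, where $k\in\{D_a,D_a+1\}$ and $K$ is as follows.

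- If $o\in\{a,b\}$, then $K$ has the conditional law of the total of $a$ used in Step 1.
- Otherwise, $K$ has that conditional law with the total of $o$ raised by one. This conditioning event has positive probability because $X_b$ is finite. Lemma 6(b), applied to the conditional law of $(D_a,D_b,D_o)$, shows that the mean and variance of $K$ are within 1 of $m$ and $\sigma^2$.

In both cases, Lemma 5 and $r\le\delta^2\varepsilon^2$ show that $X_a$ is finite and
$$X_a-X_b=\frac{D_a-m}{\sigma^2}+O(\delta^2\varepsilon^2)=\Lambda_a-\Lambda_b+O(\delta^{4/3}\varepsilon).\tag{20}$$
Also $|\Lambda_a-\Lambda_b|\le C\delta\varepsilon$.

Take $\varrho=o$. Since $X_o$ is finite, (20) holds on the whole tree by induction. Sum along paths using (15). A centered vector has ℓ∞-norm at most its largest pairwise difference, so (3) follows.

For (4), use a second tree with root $b$ in which $\{a\}$ is a cell of $\mathcal A_1$. Then $a^-=b$ and $\varepsilon_a=\sqrt{2R(a,b)}/\gamma$. All entries of $X$ are finite on the good event for the first tree. So (20) for the second tree gives (4).

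**Step 3: the leading constant.** For $\Gamma$ bounded below, (2) holds because $\ell\le1$. For small $\Gamma$, integrating (3) over $t$ gives
$$\mathbb E\,\ell(\hat\theta,\theta^*)\le\mathbb E\|\Lambda\|_\infty+C\Gamma^{4/3}.$$
It remains to show that $\mathbb E\|\Lambda\|_\infty\le(1+C\sqrt\Gamma)\Gamma$. We use Lindeberg replacement with a smooth maximum (compare Chatterjee, 2005), nested along the partitions in (14).

Put $\eta=\sqrt\gamma$. For a singleton cell let $F_{\{a\}}(x)=x_a$. For any other $A\in\mathcal A_k$, let
$$F_A=\frac1{\beta_A}\log\sum_{B\in\mathcal A_{k+1},\,B\subset A}e^{\beta_AF_B},\qquad\beta_A=\frac{2^{k/2}}{\eta\operatorname{diam}A}.$$
Define $F$ by combining $F_{[n]}(x)$ and $F_{[n]}(-x)$ in the same way, with $\beta=1/(\eta\gamma)$. Then $F$ is convex, and (14) gives
$$\|x\|_\infty\le F(x)\le\|x\|_\infty+C\eta\gamma.$$

Let primes denote derivatives in the direction $h_e=\mathcal I^\dagger b_e$. By the maximum principle, the entries of $h_e$ on $A$ lie in an interval of length $\omega_A=(\operatorname{diam}A)^2$. The numbers $F_B'$ for $B\subset A$ lie in the same interval, since they are averages of these entries.

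Write $\langle\cdot\rangle$ for the average with weights proportional to $e^{\beta_AF_B}$, and put $u_B=F_B'-\langle F_B'\rangle$. Then
$$F_A''=\langle F_B''\rangle+\beta_A\langle u_B^2\rangle,\qquad F_A'''=\langle F_B'''\rangle+3\beta_A\langle u_BF_B''\rangle+\beta_A^2\langle u_B^3\rangle.$$
So if $|F_B'''|\le sF_B''$ for every child $B$, then $|F_A'''|\le(s+3\beta_A\omega_A)F_A''$. By (14), and $\|h_e\|_\infty\le\gamma^2$ at the last step, we obtain
$$|F'''|\le sF''\quad\text{with }s=C\gamma/\eta=C\sqrt\gamma.$$

Thus $F''(x+uh_e)$ lies between $e^{-s|u|}F''(x)$ and $e^{s|u|}F''(x)$. Let $\xi_e\sim N(0,(1+Cs)w_e)$ with $C$ large enough. Taylor's formula gives, for every $x$,
$$\mathbb EF\big(x+(Y_e-\mathbb EY_e)h_e\big)\le F(x)+\tfrac12w_ee^sF''(x)\le\mathbb EF(x+\xi_eh_e).$$
Replace the terms of $\Lambda=\sum_e(Y_e-\mathbb EY_e)h_e$ one at a time by independent Gaussian terms. This yields
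$$\mathbb E\|\Lambda\|_\infty\le\mathbb EF(\sqrt{1+Cs}\,g)\le(1+C\sqrt\Gamma)\Gamma.\qquad∎$$

### A.5 Proof of Theorem 2

First suppose $\Gamma\le c_0$ for a small universal $c_0$, and put $\eta=\Gamma^{1/3}$. Work on $\mathbf 1^\perp$ in the coordinates $u=\mathcal I^{1/2}(\theta-\theta^*)$, with the prior $u\sim N(0,\eta^{-1}I)$. Then $\rho:=\|\theta-\theta^*\|_\infty$ has the law of $\eta^{-1/2}\|g\|_\infty$. Each $g_a$ has variance at most $C\Gamma^2$, so Gaussian concentration gives
$$\mathbb E(e^{2\rho}-1)\le C\Gamma^{5/6},\qquad\mathbb E\rho^3\le C\Gamma^{5/2}.$$

Take any estimator $\tilde\theta$ and clip each coordinate to $[\theta_a^*-\eta,\theta_a^*+\eta]$. On $B(\theta^*)$ this does not increase the loss, and it makes the truncation inactive. Let $f(u)=\|\theta-\tilde\theta\|_\infty$, which is convex in $u$ given the data.

We bound the Bayes risk by stochastic localization (Eldan, 2013). After the data, observe $su+B_s$ for $s\ge0$, where $B$ is an independent Brownian motion. The posterior mean $m_s$ and covariance $\Sigma_s$ satisfy $dm_s=\Sigma_s\,dW_s$ for a Brownian motion $W$.

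The negative log-posterior has Hessian at most $(e^{2\rho}+\eta+s)I$. Let $\tau$ be the first time that the posterior mean of $e^{2\rho}-1$ exceeds $\eta$. Doob's inequality gives $\mathbb P(\tau<\infty)\le C\Gamma^{1/2}$.

The Cramér–Rao inequality for a location family says that a covariance dominates the inverse of the expected Hessian. Therefore
$$\Sigma_s\succeq v(s)I\quad\text{for }s<\tau,\qquad v(s)=(1+2\eta+s)^{-1}.$$

Let $J(s,m)=\mathbb E_\xi f(m+\sqrt{v(s)}\,\xi)$, with $\xi$ standard Gaussian. Since $v'=-v^2$, Itô's formula shows that before $\tau$ the process $J(s,m_s)$ has drift
$$\tfrac12\operatorname{tr}\big[(\Sigma_s^2-v^2I)\nabla^2J\big]\ge0.$$
By symmetry and convexity, $J(0,m_0)\ge\Gamma\sqrt{v(0)}$. Also $J(s,m)\le f(m)+\Gamma\sqrt{v(s)}$, and $\mathbb Ef(m_{s\wedge\tau})\le\mathbb Ef(u)$ by Jensen's inequality. Stop at $s\wedge\tau$ and let $s\to\infty$ to get
$$\mathbb Ef(u)\ge\Gamma\sqrt{v(0)}-\Gamma\,\mathbb P(\tau<\infty)\ge(1-C\eta)\Gamma.$$

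Parameters outside $B(\theta^*)$ contribute at most
$$\mathbb E[2\rho;\rho>\eta]\le2\eta^{-2}\mathbb E\rho^3\le C\eta\Gamma.$$
This proves the theorem for $\Gamma\le c_0$.

If $\Gamma>c_0$, repeat every game $\lceil\Gamma^2/c_0^2\rceil$ times. This cannot increase the minimax risk. It brings $\Gamma$ into $[c_0/\sqrt2,c_0]$ and shrinks the neighborhood. The first case then gives a positive universal lower bound. Finally, enlarge $C$ so that $1-C\Gamma^{1/3}\le0$ whenever $\Gamma>c_0$. ∎

### A.6 Other supporting results

*Proof of Corollary 3.* Parts 1 and 2 follow from (2), (5) and Theorem 2.

For part 3, $\Lambda_a-\Lambda_b$ is a sum of independent centered terms, each bounded by $R(a,b)$, with total variance $R(a,b)$. Since $\mathbb E|g_a-g_b|\le2\Gamma$, we have $R(a,b)\le2\pi\Gamma^2\to0$. So Lindeberg's condition holds. The remainder is $o_{\mathbb P}(\sqrt{R(a,b)})$ by (4). Finally, $\hat R/R\to1$ in probability by (3) and the statement following (5). ∎

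*Proof of Proposition 4.* If two Gaussian covariances are ordered, the larger vector equals the smaller one plus independent noise, in law. By Jensen's inequality, their expected norms are ordered as well. This proves part 1, and it is also the comparison used in (5). Part 2 follows from part 1 and (6).

For part 3, consider independent observations $N(b_e^\top\theta,1/w_e)$, one for each game. The weighted least squares error on $\mathcal G_i$ is its free field $g^{(i)}$.

Order the sub-tournaments so that each shares an item with the union of its predecessors. Shift each estimate to agree with the earlier ones at one shared item, use it for the new items, and center the result. This is a linear unbiased estimator with ℓ∞-error at most $2\sum_i\|g^{(i)}\|_\infty$. By the Gauss–Markov theorem its covariance dominates $\mathcal I^\dagger$, and the comparison above completes the proof. ∎
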